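# Minibatch Wasserstein Losses Cannot Be Debiased

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport losses are usually evaluated on minibatches, and the minimizer of the resulting objective need not be the data distribution. The standard remedy subtracts a term that depends on the model alone, as in the mini-batch energy distance. We determine when such a correction can work. For the cost $|x-y|^p$ on the unit ball of $\mathbb R^d$ and any batch size $m\ge2$, some correction makes every data distribution a minimizer if and only if $d=1$ and $p\le2$. For $d>2p$, the smallest worst-case bias over all corrections is of order $m^{-1/d}$, the same order as with no correction. In high dimension it stays above a constant until the batch size is exponential in $d$. Exact correction is also impossible for quadratic Sinkhorn losses at every regularization strength. The sliced loss with $p\le 2$, in contrast, is corrected exactly at every batch size.

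## 1. Introduction

Many learning algorithms fit a model by comparing a batch of its samples with a batch of data. Examples include generative modeling [9, 14] and domain adaptation [3]. The Wasserstein distance is a natural way to make this comparison, since it reflects the geometry of the sample space and reduces on two batches to an assignment problem. Stochastic gradient descent then minimizes the *expected* cost of this assignment. That expectation is not a distance, and its minimizer can differ from the data distribution even when the model class is unrestricted [1, 5].

Related biases have a simple cure. With batches of size one, subtracting half the cost between two independent model samples gives the energy distance [15]. For entropic transport between full distributions, the same subtraction gives the Sinkhorn divergence, whose positivity was proved by Feydy et al. [7]. Salimans et al. [14] applied this subtraction to transport between batches. They proposed the resulting *mini-batch energy distance* as a statistically consistent objective with unbiased gradients.

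The usual justification for such a subtraction is conditional negative definiteness. Kolouri et al. [10] proved this property for the squared Wasserstein distance on the line and, by integrating over directions, for its sliced version. It fails for Wasserstein distances in the plane [11, 12]. This failure does not decide the question, because independent sampling tests the property only on differences of product measures. The closest earlier work is by Fatras et al. [6]. They studied a debiased minibatch loss and gave a numerical example, a rotated configuration of points on a circle, in which it is negative. They also reported that it was always positive in their experiments and performed better than the uncorrected loss. To our knowledge, three questions have remained open: which costs and batch sizes are affected, whether a different correction could succeed, and whether a correction can at least reduce the order of the bias.

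We answer all three, allowing the correction to be an arbitrary function of the model distribution. Let $b_m(p,d)$ be the smallest worst-case distance between the target and the fitted model that any correction achieves on the unit ball. For $p\ge1$ and $m\ge2$ we prove that

- $b_m(p,d)=0$ if and only if $d=1$ and $p\le2$;
- $b_m(p,d)\asymp m^{-1/d}$ when $d>2p$;
- $b_m(p,d)\ge c_p>0$ when $m\le e^{d/(16p^2)}$.

The lower bounds use a thickened form of the rotated configuration of [6]. The main work is to place order $m$ copies of it so that a constant fraction of them are matched internally by the globally optimal assignment.

**Paper organization.** Section 2 defines the losses and their bias and collects preliminary facts. Section 3 contains the main theorems. Section 4 treats learned costs, Sinkhorn losses and fixed targets. Section 5 discusses what remains open.

## 2. Background

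### 2.1 The $L^p$-Wasserstein distance

Throughout, $p\ge1$, and $\mathcal P(B^d)$ is the set of probability measures on the closed Euclidean unit ball.

**Definition 1.** The Wasserstein distance is given by $W_p^p(\alpha,\beta)=\inf \mathbb E|x-y|^p$, where the infimum is over couplings $(x,y)$ of $\alpha$ and $\beta$. For batches $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$, put
$$S(X,Y)=\min_{\pi}\sum_{i=1}^m|x_i-y_{\pi(i)}|^p,$$
where $\pi$ ranges over permutations.

Thus $S/m$ is $W_p^p$ between the two empirical measures. We call the lexicographically first minimizing permutation *the optimal matching*, and its pairs $(x_i,y_{\pi(i)})$ *edges*. On the line, pairing the batches in sorted order attains the minimum.

We use the following known estimate.

**Theorem 1** ([4, 8]). *Let $d>2p$, and let $\alpha$ be supported in a ball of radius $r$ in $\mathbb R^d$. The empirical measure $\alpha_m$ of $m$ independent samples satisfies $\mathbb E\,W_p^p(\alpha_m,\alpha)\le C_{p,d}\,r^pm^{-p/d}$.*

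### 2.2 The minibatch Wasserstein loss

**Definition 2.** For independent $X\sim\alpha^{\otimes m}$ and $Y\sim\beta^{\otimes m}$, the minibatch loss and the mini-batch energy distance are
$$L_m(\alpha,\beta)=\frac1m\mathbb E\,S(X,Y),\qquad \Lambda_m(\alpha,\beta)=2L_m(\alpha,\beta)-L_m(\alpha,\alpha)-L_m(\beta,\beta).$$

Under the hypotheses of Theorem 1, the triangle inequality gives
$$L_m(\alpha,\alpha)\le 2^pC_{p,d}\,r^pm^{-p/d}.\tag{1}$$

**Lemma 1.** *We have $W_p^p(\alpha,\beta)\le L_m(\alpha,\beta)$ and*
$$|L_m(\alpha,\beta)^{1/p}-L_m(\alpha,\beta')^{1/p}|\le W_p(\beta,\beta').$$

*Proof.* A uniformly chosen edge of the optimal matching is a coupling of $\alpha$ and $\beta$, which gives the first claim. For the second, draw the pairs $(y_i,y_i')$ independently from an optimal coupling of $\beta$ and $\beta'$. Then
$$S(X,Y')^{1/p}\le S(X,Y)^{1/p}+\Big(\sum_i|y_i-y_i'|^p\Big)^{1/p}.$$
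Apply Minkowski's inequality, and exchange the roles of $\beta$ and $\beta'$. ∎

The next lemma also holds when $S$ is replaced by any integrable function that is unchanged by reordering a batch or exchanging the two batches.

**Lemma 2.** *Suppose that $\mu+th_1$ and $\mu+th_2$ are probability measures with finite $p$-th moments for small $t\ge0$. Put $h=h_1-h_2$ and*
$$G_\mu(x,y)=\mathbb E\,S\big((x,x_2,\dots,x_m),(y,y_2,\dots,y_m)\big),$$
*where the remaining points are independent with law $\mu$. Then*
$$\Lambda_m(\mu+th_1,\mu+th_2)=-mt^2\iint G_\mu\,dh\,dh+O(t^3).$$

*Proof.* Write $\Delta=(\mu+th_1)^{\otimes m}-(\mu+th_2)^{\otimes m}$. The left side equals $-\frac1m\iint S\,d\Delta\,d\Delta$, which is a polynomial in $t$. The lowest-order term of $\Delta$ is $t\sum_{i=1}^m\mu^{\otimes(i-1)}\otimes h\otimes\mu^{\otimes(m-i)}$. By symmetry, the resulting $m^2$ integrals are equal. ∎

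Since $h$ has total mass zero, terms of $G_\mu$ that depend on only one variable do not contribute.

### 2.3 Corrections and their bias

**Definition 3.** A *correction* is any function $R:\mathcal P(B^d)\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. It may depend on $m$, $p$ and $d$. For a target $\alpha$, let $\mathcal M_R(\alpha)$ be the set of minimizers of
$$\beta\mapsto L_m(\alpha,\beta)+R(\beta)$$
over $\mathcal P(B^d)$. We call $R$ *exact* if $\alpha\in\mathcal M_R(\alpha)$ for every $\alpha$. The best achievable bias is
$$b_m(p,d)=\inf_R\ \sup_{\alpha\in\mathcal P(B^d)}\ \inf_{\beta\in\mathcal M_R(\alpha)}W_p(\alpha,\beta),\qquad \inf\emptyset=+\infty.$$

Ties between minimizers are thus resolved in the learner's favor. Terms depending on $\alpha$ alone do not affect the minimizers. In particular, minimizing $\Lambda_m(\alpha,\cdot)$ corresponds to $R(\beta)=-\frac12L_m(\beta,\beta)$.

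The following lemma uses the two-point case of cyclic monotonicity, familiar from mechanism design [13].

**Lemma 3.** *(a) An exact correction exists if and only if $\Lambda_m\ge0$ on $\mathcal P(B^d)^2$.*

*(b) Suppose $\alpha,\beta\in\mathcal P(B^d)$ satisfy $\Lambda_m(\alpha,\beta)\le-\delta<0$ and $L_m(\alpha,\alpha),L_m(\beta,\beta)\le A^p$. Then*
$$b_m(p,d)\ge\frac{\delta}{4p(2A)^{p-1}}.$$

*Proof.* Let $\alpha'\in\mathcal M_R(\alpha)$ and $\beta'\in\mathcal M_R(\beta)$. The values $R(\alpha')$ and $R(\beta')$ are finite, and they cancel when we add the two optimality inequalities:
$$L_m(\alpha,\beta')+L_m(\beta,\alpha')-L_m(\alpha,\alpha')-L_m(\beta,\beta')\ge0.\tag{2}$$
If $R$ is exact, (2) gives $\Lambda_m\ge0$. Conversely, if $\Lambda_m\ge0$, then $R(\beta)=-\frac12L_m(\beta,\beta)$ is exact. This proves (a).

For (b), call the claimed bound $b$. The hypotheses give $L_m(\alpha,\beta)\le A^p$ and $\delta\le2A^p$, so $b\le A$. If $b_m(p,d)<b$, then for some $R$ we can choose $\alpha'$ and $\beta'$ at distance less than $b$ from $\alpha$ and $\beta$. By Lemma 1, removing the primes changes each term of (2) by less than $p(2A)^{p-1}b=\delta/4$. Hence $\Lambda_m(\alpha,\beta)>-\delta$, a contradiction. ∎

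Part (a) uses only the symmetry of $L_m$, so it also applies to the losses and domains of Section 4.

## 3. Debiasing Minibatch Wasserstein Losses

We begin with the case in which debiasing succeeds. Let $\alpha^\omega$ be the projection of $\alpha$ on the direction $\omega$. The sliced loss [2] is the average of $L_m(\alpha^\omega,\beta^\omega)$ over the unit sphere, and its mini-batch energy distance is
$$\Lambda_m^{\rm sl}(\alpha,\beta)=\int_{\mathbb S^{d-1}}\Lambda_m(\alpha^\omega,\beta^\omega)\,d\omega .$$
The next statement follows from the argument of Kolouri et al. [10] and standard facts about the energy distance [15].

**Theorem 2.** *If $1\le p\le2$, then $\Lambda_m^{\rm sl}\ge\Lambda_1^{\rm sl}\ge0$ on $\mathcal P(B^d)^2$ for all $m$ and $d$. In particular, $\Lambda_m\ge0$ when $d=1$. If $p<2$, then $\Lambda^{\rm sl}_m(\alpha,\beta)=0$ only when $\alpha=\beta$.*

*Proof.* On the line, let $\alpha_{(i)}$ be the law of the $i$-th smallest of $m$ samples from $\alpha$. Since sorting is optimal,
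$$\Lambda_m(\alpha,\beta)=\frac1m\sum_i\Lambda_1(\alpha_{(i)},\beta_{(i)}),\qquad \frac1m\sum_i\alpha_{(i)}=\alpha .$$
For $p<2$, the quantity $\Lambda_1(\alpha,\beta)$ is a positive multiple of $\int|\widehat\alpha(\xi)-\widehat\beta(\xi)|^2|\xi|^{-1-p}d\xi$. For $p=2$, it is twice the squared difference of the means. In both cases it is a squared seminorm of $\alpha-\beta$, so convexity gives $\Lambda_m\ge\Lambda_1\ge0$. Now integrate over $\omega$. If $p<2$ and the integral vanishes, the characteristic functions of $\alpha$ and $\beta$ agree almost everywhere, so $\alpha=\beta$. ∎

### 3.1 Rotating crosses

Let $d\ge2$ and $m\ge2$, and identify the first two coordinates with $\mathbb C$. We work at a convenient scale and shrink to the unit ball afterwards. Dividing all distances by $r$ divides $\Lambda_m$ by $r^p$.

A *layout* consists of centers $z_1,\dots,z_N\in\mathbb R^d$, where $1\le N\le m$, and a background probability measure $\zeta$. The centers are at mutual distance at least $5$. The background has bounded support at distance at least $3$ from every center, and it is omitted when $N=m$. *Cell $j$* is the closed ball of radius $2$ about $z_j$.

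Fix a width $w\in(0,1]$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^N$, let $\gamma_{j,\theta}$ be the uniform measure on the cross with the four *arms*
$$\{z_j+s\,e^{\mathrm i(\theta_j+k\pi/2)}:1\le s\le1+w\},\qquad k=0,1,2,3,$$
and put
$$\alpha_\theta=\frac1m\sum_{j=1}^N\gamma_{j,\theta}+\Big(1-\frac Nm\Big)\zeta .$$
Draw $\theta$ uniformly and, given $\theta$, draw independent batches $X,Y$ from $\alpha_\theta$.

A cell is *crossed* if it contains exactly two points of $X$, one on each of arms $0$ and $2$, and exactly two points of $Y$, one on each of arms $1$ and $3$. This has probability
$$\Big[\frac{m(m-1)}{(4m)^2}\Big(1-\frac1m\Big)^{m-2}\Big]^2\ \ge\ q:=(16e)^{-2}.$$
A crossed cell is *closed* if the optimal matching pairs its four points among themselves.

**Lemma 4.** *For every $p\ge1$ and $K>0$ there are $w\in(0,1]$ and $\kappa>0$, depending only on $p$ and $K$, with the following property. Suppose a layout with arms of width $w$ satisfies*

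1. *$\mathbb E\,S(X,Y)\le KN$, and*
2. *the expected number of closed crossed cells is at least $qN/2$.*

*Then $\Lambda_m(\alpha_\theta,\alpha_{\theta'})\le-\kappa N/m$ for some $\theta,\theta'$.*

*Proof.* In this proof $c$ and $C$ are positive constants depending only on $p$. Let $\tau\in(0,1]$ and $w=\tau^{2/3}$. Take independent uniform signs $\sigma_1,\dots,\sigma_N$, independent of $(\theta,X,Y)$. Form $Y^\sigma$ by rotating the points of $Y$ in each cell $j$ about $z_j$ through the angle $\sigma_j\tau$. Background points stay fixed.

Put $\theta'=\theta+\tau\sigma$. Given $(\theta,\sigma)$, the batches $X$ and $Y^\sigma$ are independent samples from $\alpha_\theta$ and $\alpha_{\theta'}$. Since $\theta'$ is also uniform, the two self terms of $\Lambda_m$ have the same expectation. Therefore
$$\mathbb E\,\Lambda_m(\alpha_\theta,\alpha_{\theta'})=\frac2m\,\mathbb E\big[S(X,Y^\sigma)-S(X,Y)\big].\tag{3}$$
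To bound $S(X,Y^\sigma)$, we keep the optimal matching of $(X,Y)$ except inside closed crossed cells, where we choose the pairing again.

*Closed crossed cells.* Let $s_0,s_2$ and $t_1,t_3$ be the distances of the four points from the center, indexed by arm. With $f(s,t)=(s^2+t^2)^{p/2}$, the two possible pairings cost
$$f(s_0,t_1)+f(s_2,t_3)\qquad\text{and}\qquad f(s_0,t_3)+f(s_2,t_1).$$
These differ by at most $Cw^2$, because $\partial_s\partial_tf$ is bounded on $[1,2]^2$.

Rotating the two points of $Y$ through an angle $\phi$ changes each squared edge length $s^2+t^2$ by $+2st\sin\phi$ in the first pairing and by $-2st\sin\phi$ in the second. For $\phi=\sigma_j\tau$, choose the pairing whose edges shorten. Its squared lengths start in $[2,8]$ and decrease by at least $2\sin\tau\ge\tau$. For small $\tau$, the cost of the cell therefore changes by at most
$$Cw^2-2c\tau\le-c\tau.\tag{4}$$

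*All other edges.* Only edges $(x,y)$ with $y$ in a cell change. Let $y(\phi)$ be the rotated point, $F(\phi)=|x-y(\phi)|^p$ and $u=|x-y|$. We claim that
$$\frac{F(\tau)+F(-\tau)}2-F(0)\le C\tau^2\Big(u^p+\frac1{u+\tau}\Big).\tag{5}$$
The first two derivatives of $y(\phi)$ have norm at most $2$. If $u\le4\tau$, then $F(\pm\tau)\le(6\tau)^p\le6^p\tau$, while $\tau^2/(u+\tau)\ge\tau/5$. If $u>4\tau$, then $|x-y(\phi)|\in[u/2,3u/2]$ for $|\phi|\le\tau$, and hence
$$|F''(\phi)|\le C(u^{p-2}+u^{p-1})\le 2C(u^p+u^{-1}).$$
Both cases give (5). The left side of (5) is the expected change in the cost of the edge, since the signs are independent of the matching.

If $x$ lies outside the cell of $y$, then $u\ge1$ and $1/(u+\tau)\le u^p$. For edges inside cells, we bound the sum of $1/(u+\tau)$ by the sum over *all* pairs $(x_i,y_l)$ that lie in a common cell. The expected number of such pairs is $N$. Given that a specified pair lies in a common cell, its distances $s,t$ from the center are independent and uniform on $[1,1+w]$, and $u\ge|s-t|$. Moreover,
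$$\mathbb E\frac1{|s-t|+\tau}\le\frac2w\log\Big(1+\frac w\tau\Big).$$

*Conclusion.* Adding (4) and (5) over the matching and using both hypotheses,
$$\mathbb E\big[S(X,Y^\sigma)-S(X,Y)\big]\le N\Big(-\frac{qc}2\tau+CK\tau^2+C\tau^{4/3}\log(1+\tau^{-1/3})\Big).$$
Fix $\tau=\tau(p,K)$ so small that the right side is at most $-qc\tau N/4$. The lemma follows from (3), with $\kappa=qc\tau/2$. ∎

In each application we verify the hypotheses for all $w\in(0,1]$, with $K$ independent of $w$. To check the second hypothesis we use the following observation. A crossed cell contains equally many points of $X$ and $Y$. If it is not closed, the optimal matching therefore has two *external edges*
$$(x,y')\ \text{ and }\ (x',y),\qquad x',y'\text{ inside the cell},\quad x,y\text{ outside it}.\tag{6}$$

**Theorem 3.** *Let $m\ge2$ and $p\ge1$. If $d=1$ and $p\le2$, an exact correction exists. In every other case $\Lambda_m$ takes a negative value on $\mathcal P(B^d)^2$, and $b_m(p,d)>0$.*

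*Proof.* The first claim follows from Theorem 2 and Lemma 3(a). For the second, Lemma 3(b) shows that one negative value suffices.

Let $d=1$ and $p>2$. Take $\mu=\delta_{-1}$, $h_1=\delta_0-\mu$ and $h_2=\frac12(\delta_{-1}+\delta_1)-\mu$. Sorting gives $G_\mu(x,y)=|x-y|^p$ on $[-1,1]^2$. By Lemma 2,
$$\Lambda_m(\mu+th_1,\mu+th_2)=mt^2(2-2^{p-1})+O(t^3),$$
which is negative for small $t>0$.

Let $d\ge2$. Take one center at the origin and $\zeta=\delta_z$ with $|z|=10$. Every edge of positive length has an endpoint in the cell, and the cell contains two points on average. Hence $\mathbb E\,S\le2\cdot12^p$. In (6) we must have $x=y=z$, so the two edges cost at least $2\cdot8^p$. The edges $(x,y)$ and $(x',y')$ would cost at most $4^p$. Thus every crossed cell is closed. Apply Lemma 4 and rescale. ∎

### 3.2 The bias in fixed dimension

We next place order $m$ crosses in a region of volume of order $m$. Here it can be profitable to route mass through a crossed cell, and the layout must make this rare.

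**Theorem 4.** *Let $p\ge1$ and $d>2p$. There are $c,C>0$, depending only on $p$ and $d$, such that for every $m\ge2$,*
$$-Cm^{-p/d}\le\min_{\alpha,\beta\in\mathcal P(B^d)}\Lambda_m(\alpha,\beta)\le-cm^{-p/d}$$
*and*
$$cm^{-1/d}\le b_m(p,d)\le Cm^{-1/d}.$$
*The last upper bound is achieved by $R=0$.*

*Proof.* The minima exist by Lemma 1 and compactness. Inequality (1) gives $\Lambda_m\ge-Cm^{-p/d}$. If $\beta$ minimizes $L_m(\alpha,\cdot)$, then
$$W_p^p(\alpha,\beta)\le L_m(\alpha,\beta)\le L_m(\alpha,\alpha)\le Cm^{-p/d}.$$
It remains to find a pair with $\Lambda_m\le-cm^{-p/d}$. The lower bound on $b_m$ then follows from Lemma 3(b), with $A$ of order $m^{-1/d}$ by (1).

*The case $p=1$: avoiding collinear centers.* We use points $u_k=k+\xi_k$, for $k\in\mathbb Z^d$, with $|\xi_k|\le1/4$. The centers are $Du_k$ for $N=m$ indices in $\{1,\dots,\lceil m^{1/d}\rceil\}^d$, where $D\ge10$. The layout lies in a ball of radius $O_d(Dm^{1/d})$. By (1),
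$$\mathbb E\,S\le K_0Dm,$$
where $K_0$ depends only on $d$, and not on $D$ or the perturbations. Put $T=4K_0/q$. The expected number of edges longer than $TD$ is at most $qm/4$. These edges touch at most $qm/2$ cells in expectation.

Choose the $\xi_k$ to be periodic modulo an integer $M>2T+3$, with independent uniform values in the ball of radius $1/4$ for the $M^d$ residue classes. Consider distinct indices $a,j,b$ with $|u_a-u_j|,|u_b-u_j|\le T+1$. They have distinct residues, so the three points are almost surely not collinear. There are finitely many such triples up to periodicity. We can therefore fix the perturbations and $\eta>0$, depending only on $d$, so that
$$|u_a-u_j|+|u_j-u_b|-|u_a-u_b|\ge\eta$$
whenever $a,b\ne j$ and $|u_a-u_j|,|u_b-u_j|\le T+1$. This includes $a=b$, because distinct points are at least $1/2$ apart. Now fix $D>\max(10,16/\eta)$.

Suppose a crossed cell $j$ touches no edge longer than $TD$ and is not closed. Let $x$ and $y$ in (6) lie in cells $a$ and $b$. Then $|u_a-u_j|,|u_b-u_j|\le T+1$. Replacing the two edges by $(x,y)$ and $(x',y')$ saves at least
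$$\big(D|u_a-u_j|+D|u_j-u_b|-8\big)-\big(D|u_a-u_b|+8\big)\ge D\eta-16>0,$$
which contradicts optimality. The expected number of closed crossed cells is thus at least $qm-qm/2$. Lemma 4 gives $\Lambda_m\le-\kappa$, and rescaling gives $\Lambda_m\le-cm^{-1/d}$.

*The case $p>1$: shielding the cells.* Fix $H\ge3$ so large that
$$2(H-3)^p>4H\,3^p+4^p.\tag{7}$$
Let $\Sigma$ be a maximal subset of the sphere of radius $H$ about the origin whose points are at mutual distance at least $1$. Every point of the sphere is within distance $1$ of $\Sigma$.

Let $\lambda\ge2$ be a constant to be chosen. Theorem 3 covers the finitely many $m<\lambda$, after decreasing $c$. For $m\ge\lambda$ put $N=\lfloor m/\lambda\rfloor$, so that $\lambda\le m/N\le2\lambda$. Take $N$ centers from $3H\{1,\dots,\lceil N^{1/d}\rceil\}^d$. Call $z_j+\Sigma$ the *shield* of cell $j$, and let $\zeta$ be uniform on the union of the shields. The layout lies in a ball of radius $O_{p,d}(N^{1/d})$. By (1),
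$$\mathbb E\,S\le C_1N\lambda^{1-p/d},\tag{8}$$
where $C_1$ does not depend on $\lambda$.

Call a shield site *available* if the optimal matching has an edge with both endpoints at that site. We claim that a crossed cell is closed whenever all sites of its shield are available.

Suppose not, and take the edges (6). The distances $a=|x-z_j|$ and $b=|y-z_j|$ are at least $H$, and the two edges cost at least $(a-2)^p+(b-2)^p$. Project $x$ and $y$ radially on the sphere carrying the shield, and join the projections by a shortest arc. Divide the arc into at most $4H$ pieces of length at most $1$. Move each division point to a nearest site and erase any loops in the resulting sequence. This gives distinct sites $v_0,\dots,v_n$ with $n\le4H$ and
$$|x-v_0|\le a-H+1,\qquad |v_l-v_{l+1}|\le3,\qquad |v_n-y|\le b-H+1 .$$
Remove the two external edges and one edge $(v_l,v_l)$ at each of these sites. Insert
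$$(x',y'),\ (x,v_0),\ (v_0,v_1),\ \dots,\ (v_{n-1},v_n),\ (v_n,y).$$
The result is a matching, and its new edges cost at most
$$4^p+(a-H+1)^p+4H\,3^p+(b-H+1)^p.$$
We have $(a-2)^p\ge(a-H+1)^p+(H-3)^p$, and likewise for $b$. By (7), the total cost has strictly decreased. This contradiction proves the claim.

We next count unavailable sites. The number of points of $X$ at a given site is binomial with mean
$$\bar n=\frac{m/N-1}{|\Sigma|}\ge\frac{\lambda}{2|\Sigma|}.$$
By Chebyshev's inequality, it is below $\bar n/2$ with probability at most $4/\bar n$. At an unavailable site, every point of $X$ lies on an edge of length at least $1$. Hence at most $2S/\bar n$ unavailable sites hold $\bar n/2$ or more points of $X$. By (8), the expected number of unavailable sites is at most
$$\frac{4N|\Sigma|+2\,\mathbb E\,S}{\bar n}\le C_2N\lambda^{-p/d},$$
where $C_2$ does not depend on $\lambda$.

Choose $\lambda$ so that this is at most $qN/2$. The expected number of closed crossed cells is then at least $qN/2$. Lemma 4, with $K=C_1\lambda^{1-p/d}$, gives $\Lambda_m\le-\kappa/(2\lambda)$. Rescaling to the unit ball gives $\Lambda_m\le-cm^{-p/d}$. ∎

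### 3.3 The bias in high dimension

The constants in Theorem 4 depend on $d$. Nearly equidistant centers give a bound that does not.

**Theorem 5.** *For every $p\ge1$ there is $c_p>0$ such that, whenever $2\le m\le e^{d/(16p^2)}$,*
$$\min_{\alpha,\beta\in\mathcal P(B^d)}\Lambda_m(\alpha,\beta)\le-c_p\qquad\text{and}\qquad b_m(p,d)\ge c_p .$$

*Proof.* Put $\eta=1/(2p)$, and draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle u_a,u_b\rangle|>\eta$ is at most $m(m-1)e^{-d\eta^2/2}<1$. Fix vectors with no such pair.

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\big(\frac{1+\eta}{1-\eta}\big)^{p/2}\le\sqrt3<2$. We can therefore choose $D=D(p)\ge5$ with
$$\big(D\sqrt{2+2\eta}+4\big)^p+4^p<2\big(D\sqrt{2-2\eta}-4\big)^p.$$
Use the $N=m$ centers $Du_j$. The right side bounds the cost of the edges (6) from below, and the left side bounds the cost of $(x,y)$ and $(x',y')$ from above. Hence every crossed cell is closed. Also $S\le(2D+4)^pm$. Apply Lemma 4, divide all distances by $D+2$, and use Lemma 3(b) with $A=2$. ∎

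**Corollary 1.** *The lower bounds on $b_m$ in Theorems 3–5 remain valid when the targets are required to have smooth positive densities on $B^d$.*

*Proof.* Such measures are $W_p$-dense in $\mathcal P(B^d)$, and $\Lambda_m$ is continuous by Lemma 1. The proof of Lemma 3(b) uses only the two given targets. ∎

## 4. Minibatch Transport-Based Algorithms

Implementations often change the ground cost or regularize the assignment. We consider both changes, and then show that the mini-batch energy distance also fails on ordinary targets. Throughout, $m\ge2$.

### 4.1 Learned costs

**Corollary 2.** *Let $v:\mathbb R^d\to\mathbb R^n$ be continuous. Suppose that at some interior point $x_0$ of $B^d$ it has a derivative of rank at least two. Then the minibatch loss with cost $|v(x)-v(y)|^p$ has no exact correction.*

*Proof.* Choose a linear map $Q:\mathbb R^2\to\mathbb R^d$ such that $Dv(x_0)Q$ is an isometry. As $t\downarrow0$,
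$$t^{-p}|v(x_0+tQa)-v(x_0+tQb)|^p\to|a-b|^p$$
uniformly for $a,b\in B^2$. Push forward a negative planar pair from Theorem 3 by $a\mapsto x_0+tQa$. For small $t$, the image pair has $\Lambda_m<0$ for the learned cost. Apply Lemma 3(a). ∎

This includes the cosine cost of [14], since $1-\langle v(x),v(y)\rangle=\frac12|v(x)-v(y)|^2$ for unit-norm features.

### 4.2 Sinkhorn losses

For $\varepsilon>0$, consider the problem
$$\min_P\ \sum_{i,l}P_{il}|x_i-y_l|^2+\varepsilon\sum_{i,l}P_{il}\log P_{il}$$
over doubly stochastic matrices. Let $S_\varepsilon(X,Y)$ be either its optimal value or the first sum evaluated at the optimizer. Both conventions are in use. Define $L_m$ and $\Lambda_m$ with $S_\varepsilon$ in place of $S$.

**Theorem 6.** *For every $\varepsilon>0$ and under either convention, $\Lambda_m$ takes negative values on $B^d$ for $d\ge2$, and on the sphere $\mathbb S^{d-1}$ for $d\ge3$. No exact correction exists on these domains.*

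*Proof.* Let $o$ be the center of the ball, or any point of the sphere. Consider $X=(x,o,\dots,o)$ and $Y=(y,o,\dots,o)$. By uniqueness and symmetry, the optimizer is determined by $a=P_{11}$. The other entries of its first row and column are $(1-a)/(m-1)$, and the remaining entries are $(m-2+a)/(m-1)^2$.

Write $\Phi(a)=\sum P_{il}\log P_{il}$ for this matrix, and $u=2\langle x-o,y-o\rangle/\varepsilon$. The objective is $|x-o|^2+|y-o|^2-\varepsilon(ua-\Phi(a))$, and
$$\Phi'(a)=\log\frac{a(m-2+a)}{(1-a)^2}.$$
The map $\Phi':(0,1)\to\mathbb R$ is an analytic bijection with positive derivative. The optimal $a(u)$ is its inverse. Therefore
$$G_{\delta_o}(x,y)=|x-o|^2+|y-o|^2-\varepsilon g(u),$$
where $g(u)=ua(u)-\Phi(a(u))$ or $g(u)=ua(u)$, according to the convention. In both cases $g$ is real analytic on $\mathbb R$. Since $\Phi$ is bounded, $g(u)/u$ tends to $1$ as $u\to+\infty$ and to $0$ as $u\to-\infty$.

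We claim that some Taylor coefficient $g_j$ of $g$ at zero, with $j\ge1$, is negative. Pringsheim's theorem states that a power series with nonnegative coefficients and finite positive radius of convergence $r$ is singular at $r$. If the claim failed, the series would therefore converge to $g$ on all of $\mathbb R$. Linear growth at $+\infty$ would then make $g$ affine, contradicting the two limits above.

Fix such a $j$. For small $\rho$, the domain contains a circle $o+v+\rho e^{\mathrm i\vartheta}$, where $v$ is orthogonal to the plane of the circle and $|v|\le\rho^2$. For two points on this circle,
$$u=\frac2\varepsilon\big(|v|^2+\rho^2\cos(\vartheta-\vartheta')\big).$$
Let $\nu_1=(1+\cos j\vartheta)\,d\vartheta/2\pi$ and $\nu_2=d\vartheta/2\pi$ on the circle, and put $h=\nu_1-\nu_2$. Expand $g$ about $2|v|^2/\varepsilon$. Powers of $\cos(\vartheta-\vartheta')$ below the $j$-th integrate to zero against $h\otimes h$, and the $j$-th integrates to $2^{-j-1}$. Hence
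$$\iint g(u)\,dh\,dh=\frac{g_j}{2}\Big(\frac{\rho^2}{\varepsilon}\Big)^j+O(\rho^{2j+2}),$$
which is negative for small $\rho$. Lemma 2, with $\mu=\delta_o$ and $h_i=\nu_i-\delta_o$, gives
$$\Lambda_m(\mu+th_1,\mu+th_2)=m\varepsilon t^2\iint g(u)\,dh\,dh+O(t^3)<0$$
for small $t>0$. ∎

Subtracting $\frac12S_\varepsilon(X,X)+\frac12S_\varepsilon(Y,Y)$ from the batch cost leaves $\Lambda_m$ unchanged. The theorem therefore also covers the minibatch Sinkhorn divergence of [9], even though the Sinkhorn divergence between full distributions is nonnegative [7].

### 4.3 Fitting a fixed target

We return to the unregularized quadratic cost and allow unbounded supports.

**Theorem 7.** *Let $p=2$ and $d\ge2$. Let $\alpha$ be any probability measure with full support in $\mathbb R^d$ and finite second moment. There is a signed measure $h$ such that, for all small $t>0$, the measure $\alpha+th$ is a probability measure and*
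$$\Lambda_m(\alpha,\alpha+th)<0=\Lambda_m(\alpha,\alpha).$$

Thus no such target, including the standard Gaussian, is even a local minimizer of its own mini-batch energy distance.

*Proof.* For $k=0,\dots,7$, let $B_k$ be the unit ball about $re^{\mathrm ik\pi/4}$, where $r$ is large. Put $h=\sum_k(-1)^k\alpha(\,\cdot\mid B_k)$. This measure has mass zero and bounded density with respect to $\alpha$, so $\alpha+th$ is a probability measure for small $t$.

We have
$$S(X,Y)=\sum_i|x_i|^2+\sum_i|y_i|^2-2\max_\pi\sum_i\langle x_i,y_{\pi(i)}\rangle .$$
Suppose $x_1=x$ and $y_1=y$ lie in $\bigcup_kB_k$. For each $\pi$, the last sum equals $\langle x,y\rangle\mathbf 1\{\pi(1)=1\}$ up to an error of at most
$$(r+1)\sum_{i\ge2}(|x_i|+|y_i|)+\sum_{i\ge2}(|x_i|^2+|y_i|^2).$$
This error has expectation $O(r)$, and both values of the indicator occur because $m\ge2$. Up to terms depending on one variable, it follows that $G_\alpha(x,y)=-2\max(\langle x,y\rangle,0)+O(r)$. Consequently,
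$$\iint G_\alpha\,dh\,dh=-2r^2\sum_{k,l=0}^7(-1)^{k+l}\max\Big(\cos\frac{(k-l)\pi}4,0\Big)+O(r)=16(\sqrt2-1)r^2+O(r).$$
Fix $r$ so large that this is positive, and apply Lemma 2. ∎

## 5. Discussion

We have shown that, outside dimension one, no term depending only on the model removes the bias of a minibatch Wasserstein loss with $m\ge2$. For $d>2p$, no such term improves its worst-case order. A worst-case bias of $\epsilon$ then requires batches of size of order $\epsilon^{-d}$, with or without correction. The obstruction comes from ties between assignments. A small rotation lets the matching gain at first order, while the remaining edges lose only at higher order on average. On the line the sorted assignment is always optimal, which is why the sliced loss can be corrected.

Two limits of these results should be noted. Corollary 2 concerns a fixed feature map, and makes no claim about objectives that maximize over a class of critics. For $2\le d\le2p$, and for $d=1$ with $p>2$, we have shown that $b_m(p,d)$ is positive but have not determined its order in $m$.
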